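# The cost of controlling activity in threshold networks with inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many links of a threshold network must change before its long-term activity does? We consider arbitrary directed graphs with degrees at most $K\to\infty$, independent link signs, an excitatory fraction $F_+=1/2+O(K^{-1/2})$ and a threshold $0\le h=O(\sqrt K)$. A controller that knows every sign chooses the initial state and changes $o(\sqrt K)$ links per node. We prove that the local activity still obeys the annealed equation at almost every step of any long time interval, including on attractors of any length. For $h=o(\sqrt K)$ this requires the local activity to stay away from zero. That condition is automatic on Erdős–Rényi networks with $F_+\ge1/2$ and macroscopic initial activity. As a consequence, no wiring sustains macroscopic activity at balance if $K/h^2$ tends to a positive limit below $6.03$. The order $\sqrt K$ is optimal. On Erdős–Rényi networks with $\ln n\ll K\ll n$ and fixed $h$, deleting $O(\sqrt K)$ links per node creates a limit cycle with any prescribed sensitivity and any distribution of node activities, to any fixed accuracy.

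## I. Introduction

Neural and regulatory networks have to keep working while their links are added and removed. The same changes are also the means by which such networks are tuned. It is therefore natural to ask where robustness ends and control begins.

Pinheiro Neto, de Aguiar, Brum and Bornholdt [1] studied both properties in random threshold networks (RTNs) with a variable fraction of excitatory links. Using simulations and the annealed approximation [2], they found that at high degree the activity hardly depends on the topology, and that activity and sensitivity are tied together. They also steered the activity by pruning, and suggested that any distribution of node activities could be reached in this way. Their work leaves open whether some other wiring, a rare attractor or a few well-chosen deletions could do much better.

Existing justifications of mean-field theory do not settle this. They treat diluted random graphs [3, 4] or fully connected networks [5], and take the large-size limit at fixed time. Ref. [6] allows initial states that depend on the couplings, again over bounded times. Ref. [7] gives conditions on the connectivity for stochastic dynamics with independent initial states. Ref. [8] counts fixed points on sparse random graphs. To our knowledge, none of this work controls attractors of arbitrary length on a prescribed graph, or changes made with knowledge of the signs.

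We prove a lower bound that covers all of these, and match its order with a construction. The scale $\sqrt K$ is familiar as the size of a typical input in a balanced network [9]. The difficulty is that there are $2^n$ states, many with atypical inputs, and one must show that no orbit can remain among them. The results are stated in Sec. II and proved in Sec. III and the appendices. Our use of an entropy inequality to force Gaussian statistics is inspired by Backhausz and Szegedy [10]. We combine it with an energy increment argument of the kind introduced by Szemerédi [11].

## II. Dynamics of RTNs under control

### A. Model definition

Take any sequence of directed graphs with $n\ge K$ nodes, in which all in-degrees and out-degrees are at most $K\to\infty$. Each link $j\to i$ independently has weight $w_{ij}=+1$ with probability $F_+$, and $-1$ otherwise. Absent links have weight $0$. The threshold $h\ge0$ is an integer, and

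$$\mu_K=(2F_+-1)\sqrt K\to\mu\in\mathbb R,\qquad h/\sqrt K\to\theta\in[0,\infty).$$

A fixed threshold has $\theta=0$.

Products and functions of vectors are taken coordinatewise. We write $\langle u\rangle=\frac1n\sum_iu_i$, $|u|_1=\langle|u|\rangle$ and $\|u\|^2=\langle u^2\rangle$. Define

$$(Pu)_i=\frac1K\sum_{j\to i}u_j,\qquad (Su)_i=\frac1{\sqrt K}\sum_jw_{ij}u_j,\qquad Z=S-\mu_KP .$$

The operator $P$ increases neither norm. For random vectors or scalars, $X\approx Y$ means $\mathbb E\langle\min(1,|X-Y|)\rangle\to0$. "With high probability" (w.h.p.) means with probability tending to one.

The graphs are *nearly regular* if $\langle P\mathbf 1\rangle\to1$. They are *mixing* if $|Px-\langle x\rangle\mathbf 1|_1\to0$ uniformly over states $x\in\{0,1\}^n$. Mixing graphs are nearly regular.

A *controller* sees $w$ and chooses an initial state $\sigma(0)$ and weight matrices $w'(t)$. The network then evolves by

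$$\sigma_i(t+1)=\mathbf 1\Big[\sum_jw'_{ij}(t)\sigma_j(t)>h\Big].$$

The controller's *cost* is $\sup_t\frac1n\sum_{i,j}|w'_{ij}(t)-w_{ij}|$. It is *weak* if its cost is $o(\sqrt K)$ in probability. It may delete, create or reverse links, and it may revise its choices at every step.

The controller also picks an interval of at least $N$ time steps, where $N\to\infty$ arbitrarily slowly. We observe the network at a uniformly random time $t^*$ in this interval. There is no upper limit on the position or length of the interval. In particular, the controller may select any attractor and average over whole periods of it.

The activity is $A(t)=\langle\sigma(t)\rangle$, and the local activity is $a(t)=P\sigma(t)$. The dynamics is *live* if $\mathbf 1[a(t^*)<a_0]\approx0$ for some constant $a_0>0$.

Erdős–Rényi (ER) networks of mean degree $\bar K\to\infty$ fit this setting. Put $K=\min(n,\bar K+\bar K^{2/3})$ and remove the links at nodes of larger degree. By Chernoff's bound this removes $o(n)$ links w.h.p., and a weak controller can restore them. The same bound, summed over pairs of node sets, shows that the graph is mixing w.h.p.

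### B. Activity on arbitrary graphs

Let $\xi$ be a standard Gaussian variable with distribution function $\Phi$. At high degree the annealed map is

$$g(a)=\Phi\!\left(\frac{\mu a-\theta}{\sqrt a}\right),$$

extended continuously to $a=0$.

**Theorem 1.** *Let the controller be weak, and suppose that $\theta>0$ or that the dynamics is live. Then*

$$a(t^*+1)\approx P\,g(a(t^*)),\qquad A(t^*+1)\approx\langle g(a(t^*))\rangle .$$

The graph may be a lattice, a union of modules or a chain of layers, with any number of short loops.

### C. Dynamic range

Let $A_\infty$ be the largest fixed point of $g$. To measure stability, flip each node of a state independently with probability $d$. Let $\lambda_d$ be the expected fraction of nodes whose next state changes, divided by $d$.

**Theorem 2.** *Let $\mu\ge0$ and let the controller be weak.*

*(a) If $\theta>0$, then $(A(t^*)-A_\infty)_+\approx0$. In particular, for $\mu=0$ we have $A(t^*)\approx0$ whenever*

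$$\lim\frac K{h^2}<\frac1{\max_{z>0}z^2\Phi(-z)}=6.03\ldots$$

*(b) If $\theta=0$, the graphs are nearly regular and the dynamics is live, then $A(t^*)\approx A_\infty$. Moreover, there is $c(\mu)>0$ such that for every sufficiently small fixed $d$, w.h.p. $\lambda_d\ge c(\mu)/\sqrt d$ at time $t^*$.*

*(c) If $\theta=0$, the graphs are mixing and $A(0)$ is bounded away from zero, then the dynamics is live.*

Part (a) is a lower bound on the critical degree $K_C$ of Ref. [1], valid for every wiring of maximum degree $K$. For comparison, Ref. [12] found critical degrees $15$ and $40$ on random graphs with thresholds $1.5$ and $2.5$, where $6.03h^2$ equals $13.6$ and $37.7$.

The bound $A_\infty$ in (a) is attained. Arrange $K$ layers of $K$ nodes in a ring, link each layer completely to the next, and start with all nodes active. Each wave of activity meets fresh signs for $K$ steps. Thus $A(t)\approx g^t(1)$ for fixed $t$, and $A(t^*)\approx A_\infty$ on a slowly growing initial interval.

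Parts (b) and (c) limit adaptation. On an active ER network with fixed $h$ and $\mu\ge0$, no rule that changes $o(\sqrt K)$ links per node can shift the long-term activity. Nor can it make the dynamics stable against small macroscopic perturbations.

### D. Pruned networks

These conclusions fail at cost $c\sqrt K$, for any $c>0$. Delete each inhibitory link independently with probability $2c/\sqrt K$. The surviving links have independent signs with parameter $\mu+c$. On a mixing graph, Theorem 2 then gives a strictly larger activity.

With a large enough constant, much more is possible. As in Ref. [1], the sensitivity of a state is the mean number of nodes that change in the next step when one uniformly chosen node is flipped.

**Theorem 3.** *Let $h$ be fixed and $\ln n\ll K\ll n$. Let the graphs be mixing, with all in-degrees $(1-o(1))K$. Fix a probability distribution $p_A$ on $[0,1]$ and numbers $\lambda\ge0$ and $\epsilon,\alpha\in(0,1]$. There is a constant $C$ such that w.h.p. one can delete at most $Cn\sqrt K$ links and obtain a limit cycle with the following properties.*

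1. *The distribution of time-averaged node activities is within $\epsilon$ of $p_A$ in Wasserstein-1 distance.*
2. *Every state of the cycle has sensitivity $\lambda+o(1)$, and has $\lambda_d\le1/2+o(1)$ for every sufficiently small fixed $d$.*
3. *If the nodes are initially activated independently with probability $\alpha$, then w.h.p. $\sigma(t)$ is within $2^{-t}+o(1)$ of the cycle in $|\cdot|_1$, uniformly in $t\ge1$.*

ER networks with $\ln n\ll\bar K\ll n$ satisfy the hypotheses w.h.p., for a suitable $K\sim\bar K$. Removing a vanishing fraction of their links therefore decouples activity from sensitivity. In particular, the critical value $\lambda=1$ can be combined with low activity.

## III. Mean-field theory

### A. Counting states

Set $b(a)=\theta-\mu a+(a_0-a)_+$, where $a_0=0$ if $\theta>0$ and $a_0$ is the liveness constant otherwise. Then $b$ is Lipschitz and $b(0)>0$. We first study the autonomous map

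$$G(x)=\mathbf 1[Zx>b(Px)].$$

Call a deterministic set *small* if it has at most $\exp(nK^{-1/2+o(1)})$ elements. A product of $K^{o(1)}$ copies of a small set is small. A random variable with values in a small set has entropy $o(n)$.

**Lemma 1.**

*(i) Some small subset of $[-1,1]^n$ approximates $Pv$ and $P^{\mathsf T}v$ to within $2K^{-1/4}$ in $\|\cdot\|$, for all $v\in\{0,\pm1\}^n$.*

*(ii) W.h.p., $|Z(x-y)|_1\le2|x-y|_1^{1/2}$ for all states $x,y$.*

*(iii) For each $\epsilon>0$ there is $\eta>0$ such that w.h.p. every state $x$ has at most $\epsilon n$ nodes with $|Zx-b(Px)|_i\le\eta$.*

*Proof.* (i) We use Maurey's sampling argument. Keep each coordinate of $v$ with probability $\rho=K^{-1/2}$, set the others to zero, and divide by $\rho$. The resulting vector $\tilde v$ has $\mathbb E\|P\tilde v-Pv\|^2\le\rho$. Hence some outcome has squared error at most $3\rho$ and at most $3\rho n$ nonzero entries. There are $\exp(O(n\rho\ln K))$ such vectors. Clip their images to $[-1,1]$, and repeat for $P^{\mathsf T}$.

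(ii) For $u\in\{0,\pm1\}^n$ and $v\in\{\pm1\}^n$, Hoeffding's inequality [13] gives $\Pr(\langle vZu\rangle>2|u|_1^{1/2})\le e^{-2n}$. There are $6^n$ pairs, and $6<e^2$.

(iii) For fixed $x$ the events at different nodes are independent. By the central limit theorem, each has probability at most $r(\eta)+o(1)$, where $r(\eta)=\sup_a\Pr(|\sqrt a\xi-b(a)|\le2\eta)$. Since $b(0)>0$, we have $r(\eta)\to0$ as $\eta\to0$. A union bound over states and node sets gives failure probability at most $4^n(r(\eta)+o(1))^{\epsilon n}$. ∎

By (ii) and (iii), $X\approx Y$ implies $G(X)\approx G(Y)$, however the states $X,Y$ depend on $w$.

For a tuple of states $\mathbf x=(x^1,\dots,x^m)$, define

$$Q_i(\mathbf x)=\big(P(x^kx^l)_i\big)_{k,l},\qquad z_i(\mathbf x)=\big((Zx^k)_i\big)_k,\qquad G(\mathbf x)=\big(G(x^k)\big)_k .$$

The overlap matrix $Q_i$ lies in the compact convex set of positive semidefinite matrices with entries in $[0,1]$. Let $\xi_Q$ be a centred Gaussian vector with covariance $Q$. For a function $\psi(Q,z)$, put $\bar\psi(Q,z)=\psi(Q,z)-\ln\mathbb Ee^{\psi(Q,\xi_Q)}$. We write $H$ for Shannon entropy.

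**Lemma 2.** *There is a sequence $M\to\infty$, with $M\le\ln K$, for which the following holds. Let $\mathbf X$ be a tuple of $m\le M$ random states and $U$ a finite-valued random variable, both depending arbitrarily on $w$. Let $\psi_1,\dots,\psi_n$ be functions determined by $U$, bounded by $M$ and $M$-Lipschitz. Then, with a uniform error term,*

$$\mathbb E\sum_i\bar\psi_i(Q_i(\mathbf X),z_i(\mathbf X))\le H(U)+H(\mathbf X\mid G(\mathbf X),U)-H(U,\mathbf X\mid w)+o(n).\tag{1}$$

*Proof.* It suffices to treat fixed $M$, and then let $M$ grow slowly. First fix the functions $\psi_i$. For a deterministic tuple $\mathbf x$ and $y\in\{0,1\}^m$, let

$$\gamma_i(\mathbf x,y)=\mathbb E\big[e^{\bar\psi_i}\,\mathbf 1[G(\mathbf x)_i=y]\big].$$

Let $\Gamma_i(Q,y)$ be the same expression with $(Q_i,z_i)$ replaced by $(Q,\xi_Q)$. Then $\sum_y\Gamma_i(Q,y)=1$.

The hyperplanes $z_k=b(Q_{kk})$ have Gaussian measure zero. This holds even when $Q_{kk}=0$, because $b(0)>0$. The central limit theorem and the Arzelà–Ascoli theorem therefore show that the $\Gamma_i$ are equicontinuous in $Q$, and that $\gamma_i(\mathbf x,y)-\Gamma_i(Q_i(\mathbf x),y)\to0$ uniformly.

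By Lemma 1(i), the tuples fall into $e^{o(n)}$ classes, within each of which the matrices $Q_i$ agree up to $o(1)$ on average over $i$. Fix $\eta>0$ and a representative $\mathbf x^*$ of each class. For $\mathbf x$ in that class, $\gamma_i(\mathbf x,y)\le\Gamma_i(Q_i(\mathbf x^*),y)+\eta$ at all but $o(n)$ nodes. At the remaining nodes $\gamma_i\le e^{2M}$. Summing over classes gives

$$\sum_{\mathbf y}\max_{\mathbf x}\prod_i\gamma_i(\mathbf x,\mathbf y_i)\le e^{o(n)}(1+2^m\eta)^n .$$

As $\eta$ is arbitrary, the left side is at most $e^{o(n)}$. The rows of $w$ are independent, so every conditional distribution $\nu(\mathbf x\mid\mathbf y)$ satisfies

$$\mathbb E\sum_{\mathbf x}\nu(\mathbf x\mid G(\mathbf x))\,e^{\sum_i\bar\psi_i}=\sum_{\mathbf y,\mathbf x}\nu(\mathbf x\mid\mathbf y)\prod_i\gamma_i(\mathbf x,\mathbf y_i)\le e^{o(n)} .$$

Apply this for each value of $U$, with $\nu$ now denoting the actual distributions of the variables shown. We obtain

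$$\mathbb E\left[\frac{\nu(U)\,\nu(\mathbf X\mid G(\mathbf X),U)}{\nu(U,\mathbf X\mid w)}\,e^{\sum_i\bar\psi_i}\right]\le e^{o(n)} .$$

Jensen's inequality gives (1). ∎

### B. Inputs along an orbit

Write $f[x]=f(Px,Zx)$. Fix a Lipschitz function $\chi:[0,1]\times\mathbb R\to[-1,1]$ with $\mathbb E\chi(a,\sqrt a\xi)=0$ for all $a$. The quantity

$$\Delta(x)=\tfrac12\big(|\langle\chi[x]\rangle|+|P\chi[x]|_1\big)$$

measures a departure from Gaussian inputs.

A *window* consists of a random state $x_0$, a finite $\sigma$-field $\mathcal F$ determining $w$ and $x_0$, and a deterministic length $T\to\infty$ with $T\le M/3$. Put $x_t=G^t(x_0)$. Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of $\mathcal F$.

**Proposition.** *Every window satisfies $\mathbb E\Delta(x_\tau)\to0$.*

For the orbit itself, the right side of (1) can be of order $n$. We will replace the orbit by two randomized orbits with the same $\Delta$. Each will reveal the distribution from which the other was started, and this makes the right side small.

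*Proof.* Limits in $K$ are taken along an arbitrary nonprincipal ultrafilter, so that all bounded sequences converge. It suffices to prove the claim for every such limit. We use the usual diagonal argument: limits that hold for each fixed value of a parameter continue to hold when it grows slowly enough.

Suppose that some window has $\lim\mathbb E\Delta(x_\tau)=\delta>0$.

**Step 1: the structured part of an orbit.** A *colouring* is an $\mathcal F$-measurable array $c_i(t)$, $0\le t<T$, that uses a fixed finite number of colours and takes values in a small set of arrays. Extend it periodically in $t$. Let $v^\ell_i$ be the average of $(x_t)_i$ over the times $t<T$ with $c_i(t)=\ell$, or zero if there are none. Put

$$p^c(t)=\sum_\ell v^\ell\,\mathbf 1[c(t)=\ell],\qquad e(c)=\lim\mathbb E\|p^c(\tau)\|^2\le1 .$$

We call $e(c)$ the energy. If $c'$ refines $c$, then $\lim\mathbb E\|p^{c'}(\tau)-p^c(\tau)\|^2=e(c')-e(c)$.

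Let $e^*$ be the supremum of the energy over all windows with the value $\delta$ and all their colourings. Fix $\eta>0$. Choose such a window and a colouring $c$ with $e(c)\ge e^*-\eta$, and write $p=p^c$.

Choose successive refinements $c^1,c^2,\dots$ of $c$ whose energies tend to the supremum for this window. The vectors $p^{c^j}(\tau)$ form a Cauchy sequence in the seminorm $(\lim\mathbb E\|\cdot\|^2)^{1/2}$. Letting $j$ grow slowly produces their limit, an $\mathcal F$-measurable array $q(t)\in[0,1]^n$ with

$$\lim\mathbb E\|q(\tau)-p(\tau)\|^2\le\eta.\tag{2}$$

Call a bounded random vector $D$ *null* if

$$\mathbb E\max_{u\in\mathcal N}|\langle uvD\rangle|\to0$$

for every small set $\mathcal N\subset[-1,1]^n$ and every $\mathcal F$-measurable $v\in[-1,1]^n$. We may choose $v$ to maximize the conditional expectation given $\mathcal F$. Hence the same limit holds for every $v$ that is conditionally independent of $D$ given $\mathcal F$. Since $|P(vD)|_1=\max_{u\in\{\pm1\}^n}\langle(P^{\mathsf T}u)vD\rangle$, Lemma 1(i) gives, for such $v$,

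$$\langle vD\rangle\approx0,\qquad P(vD)\approx0.\tag{3}$$

We claim that $x_\tau-q(\tau)$ is null. Let $u(t)\in\pm\mathcal N$ maximize $\langle uv(x_t-q(t))\rangle$. Rounding its entries to multiples of $1/r$ gives a colouring, because $T\le\ln K$. Let $c'$ be the common refinement of this colouring and $c^j$. At each node, $x_t-p^{c'}(t)$ is orthogonal in time to the rounded $u(t)$. Also $p^{c'}$ tends to $q$ as $j\to\infty$, since $e(c')-e(c^j)\to0$. The required limit is thus at most $1/r$ for every $r$, which proves the claim.

**Step 2: resampling.** Given $\mathcal F$ and $\tau$, draw a state $y_0$ with independent coordinates and mean $q(\tau)$. Put $y_t=G^t(y_0)$ and $H_0=H(y_0\mid\mathcal F,\tau)$.

Let $V$ be conditionally independent of $y_0$ given $(\mathcal F,\tau)$. Suppose that $V$ determines $\hat q\in[0,1]^n$ with $\mathbb E\|\hat q-q(\tau)\|^2\le d^2$, where $0<d\le1/2$. Then

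$$H(y_0\mid V)\le H_0+8dn.\tag{4}$$

Indeed, clip $\hat q$ to $[d,1-d]$, which raises the mean square error to at most $4d^2$. Bound the entropy by the cross entropy with the resulting product law. The relative entropy between Bernoulli laws with means $q$ and $q'$ is at most $(q-q')^2/[q'(1-q')]$, and (4) follows.

**Step 3: resampling preserves the statistics.** We show that for each fixed $t$ and each bounded Lipschitz $f$,

$$y_t-x_{\tau+t}\quad\text{and}\quad f[y_t]-f[x_{\tau+t}]\quad\text{are null.}\tag{5}$$

By Hoeffding's inequality and a union bound, $y_0-q(\tau)$ is null. With Step 1 this gives the first claim at $t=0$. By Lemma 1(iii), w.h.p. $G(x)$ is approximated in $|\cdot|_1$, uniformly in $x$, by vectors $f[x]$. So the second claim at time $t$ implies the first at time $t+1$. It remains to deduce the second claim from the first.

Assume $|f|\le1$, and fix $\mathcal N$ and $v$. Take $L$ copies $(\tau^l,y^l_0)$, conditionally independent given $\mathcal F$. Write

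$$X^l=x_{\tau^l+t},\qquad Y^l=y^l_t,\qquad D^l=f[Y^l]-f[X^l],$$

and let $u^l\in\pm\mathcal N$ maximize $\langle uvD^l\rangle$. Apply Lemma 2 to the tuple consisting of $x_0,\dots,x_{T+t}$ and all $y^l_0,\dots,y^l_t$. For a constant $\beta>0$, use

$$U=\big(x_0,(\tau^l,u^l,y_0^l)_{l\le L}\big),\qquad \psi_i=\beta\Big|\sum_lu^l_iD^l_i\Big| .$$

Here $U$ determines $\psi_i$ as a function of $(Q_i,z_i)$.

The tuple is determined by $U$ and its image under $G$, so the second entropy in (1) vanishes. The third is at least $LH_0$. To bound the first, fix $d$. Let $V$ record a colouring $c^j$ and its rounded colour averages, accurately enough that $(V,\tau^l)$ estimates $q(\tau^l)$ with root mean square error below $d$. Then $H(V,x_0)\le C_dn$, where $C_d$ does not depend on $L$. The variables $\tau^l,u^l$ have entropy $o(n)$. By (4), the right side of (1) is at most $(C_d+8dL+o(1))n$.

Next consider the overlap matrix of the $2L$ states $X^l,Y^l$ at node $i$. Exchanging $X^l$ with $Y^l$ changes each entry by $0$ or by $\pm P(v'(X^l-Y^l))_i$, where $v'$ is $\mathbf 1$ or a state from another copy. By (3) these changes vanish on average. In computing the Gaussian term of $\bar\psi_i$, we may therefore replace the matrix by its average over all $2^L$ exchanges, with mean error $o(1)$.

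Under the averaged Gaussian law, the vector $(D^l_i)_l$ is invariant under changing the sign of any coordinate. Since $|D^l_i|\le2$, the Gaussian term is at most $\ln2+2\beta^2L$. Inequality (1) now gives

$$\beta L\lim\mathbb E\langle u^1vD^1\rangle\le\lim\mathbb E\langle\psi\rangle\le C_d+8dL+\ln2+2\beta^2L .$$

Divide by $\beta L$, and let $L\to\infty$, then $d\to0$, then $\beta\to0$. This proves (5).

**Step 4: the new orbit reveals $p$.** For fixed $t$, Eqs. (3) and (5) give

$$\mathbb E\Delta(y_t)\to\delta,\qquad \mathbb E\langle p(\tau+t)\,y_t\rangle\to e(c).\tag{6}$$

For the second limit, note that each $\mathbf 1[c(\tau+t)=\ell]$ lies in a small set and each $v^\ell$ is $\mathcal F$-measurable. Thus $y_t$ may be replaced by $x_{\tau+t}$.

Let $s\le T$ tend to infinity slowly through powers of two. Let $k$ be uniform on $\{1,\dots,s\}$, independently of everything else. Then (6) also holds with $t=k$. In particular $y_1,\dots,y_s$ is a window with the value $\delta$, for the $\sigma$-field generated by $(\mathcal F,\tau,y_0)$. The array $c(\tau+t)$ is a colouring of this window. Denote its colour averages by $\hat v^\ell$, and for every integer $t$ put

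$$\hat p(t)=\sum_\ell\hat v^\ell\,\mathbf 1[c(\tau+t)=\ell].$$

By the definition of $e^*$, we have $\lim\mathbb E\|\hat p(k)\|^2\le e^*$. Since $p$ is constant on colour classes, $\mathbb E\langle p(\tau+k)\hat p(k)\rangle=\mathbb E\langle p(\tau+k)y_k\rangle\to e(c)$. Expanding the square proves

$$\lim\mathbb E\|\hat p(\pm k)-p(\tau\pm k)\|^2\le\eta\tag{7}$$

with the plus sign.

To obtain the minus sign, let $\phi^\pm_\ell$ be the vectors of frequencies of colour $\ell$ in the $s$ steps after and before $\tau$. The expectation in (7) equals $\mathbb E\sum_\ell\langle\phi_\ell^\pm(\hat v^\ell-v^\ell)^2\rangle$. So it suffices to show that $\phi^+_\ell\approx\phi^-_\ell$.

For fixed $s$, put $m_s=\lim\mathbb E\sum_\ell\|\phi^+_\ell\|^2$. The sequence $c(\tau+t)$ is stationary. By the parallelogram law, the frequencies in adjacent blocks of length $s$ have limiting mean square difference $4(m_s-m_{2s})$. These nonnegative numbers have a bounded sum over powers of two, so they tend to zero. Omitting the time $\tau$ changes frequencies by at most $1/s$. This proves (7) when $s$ grows slowly enough.

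**Step 5: two orbits.** Put $\tau'=\tau+k \bmod T$. Draw $y'_0$ with mean $q(\tau')$ using fresh randomness, and define $y'_t$ and $\hat p'$ as above. Given $\mathcal F$, the triples $(\tau,y_0,k)$ and $(\tau',y_0',k)$ have the same law. By (2) and (7), $\hat p(k)$ estimates $q(\tau')$ and $\hat p'(-k)$ estimates $q(\tau)$. Both root mean square errors are at most $2\sqrt\eta+o(1)$.

By Lemma 1(i), there is a random $u$ in a small subset of $[-1,1]^n$ with $\langle u\chi[y_0]\rangle=\Delta(y_0)+o(1)$. Apply Lemma 2 with

$$\mathbf X=(y_0,\dots,y_{s-1},y'_0,\dots,y'_{s-1}),\qquad U=(c,\tau,k,u),\qquad\psi_i=\delta u_i\chi[y_0]_i .$$

We have $H(U)=o(n)$ and $H(U,\mathbf X\mid w)\ge2H_0$. The image $G(\mathbf X)$ reveals all of $\mathbf X$ except $y_0$ and $y_0'$. For each of these, apply (4) with $V$ consisting of $c,\tau,k$ and the image of the other orbit. For small $\eta$ this gives

$$H(\mathbf X\mid G(\mathbf X),U)\le2H_0+(32\sqrt\eta+o(1))n .$$

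Under the Gaussian law $\psi_i$ is centred and bounded by $\delta$, so its Gaussian term is at most $\delta^2/2$. Also $\mathbb E\langle\psi\rangle\to\delta^2$ by (6). Hence (1) gives $\delta^2/2\le32\sqrt\eta$. Since $\eta$ was arbitrary, this contradicts $\delta>0$. ∎

### C. Activity

*Proof of Theorem 1.* A weak controller changes the normalized input $Sx$ by $o(1)$ in $|\cdot|_1$ w.h.p., uniformly in the state and the time. Together with Lemma 1(iii), and liveness when $\theta=0$, this gives $\sigma(t^*+1)\approx G(\sigma(t^*))$.

Shifting $t^*$ by $t$ changes its conditional law by at most $t/N$ in total variation. Thus $\sigma(t^*+t)\approx G^t(\sigma(t^*))$ for each fixed $t$. Apply the Proposition with $x_0=\sigma(t^*)$ and a slowly growing $T=o(N)$. By Lemma 1(ii), we obtain $\Delta(\sigma(t^*))\approx0$.

Let $\varphi:\mathbb R\to[0,1]$ have two bounded derivatives, and put $\bar\varphi(a)=\mathbb E\varphi(\sqrt a\xi-b(a))$. The function $\chi(a,z)=\varphi(z-b(a))-\bar\varphi(a)$ is Lipschitz and centred. Hence, at time $t^*$,

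$$P\varphi(Z\sigma-b(a))\approx P\bar\varphi(a),\qquad\langle\varphi(Z\sigma-b(a))\rangle\approx\langle\bar\varphi(a)\rangle.\tag{8}$$

Lemma 1(iii) and the limit $r(\eta)\to0$ in its proof allow us to replace $\varphi$ by the step function. Then $\bar\varphi(a)=g(a)$ for $a\ge a_0$, which proves the theorem. ∎

*Proof of the activity statements in Theorem 2(a, b).* For $\mu\ge0$, the function $g$ is continuous and nondecreasing. Iterating Theorem 1 a fixed number $j$ of times bounds $a(t^*+j)$ above by $g^j(1)$, up to a vanishing mean error. On nearly regular graphs it is also bounded below by $g^j(0)$. Both bounds transfer to time $t^*$.

The sequence $g^j(1)$ decreases to $A_\infty$. If $\theta=0$, then $g$ is concave and $g(0)=1/2$, so its fixed point is unique and $g^j(0)$ increases to $A_\infty$. The second relation in Theorem 1 transfers these bounds from $a$ to $A$.

Finally, for $\mu=0$ a positive fixed point $a$ satisfies $\theta^2=z^2\Phi(-z)$ with $z=\theta/\sqrt a$. This gives the stated constant. ∎

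### D. Sensitivity

*Proof of the bound on $\lambda_d$ in Theorem 2(b).* Let $x=\sigma(t^*)$. By (8), the empirical distribution of $Sx$ converges in probability to a Gaussian with mean $\mu A_\infty$ and variance $A_\infty$. For small fixed $d$, w.h.p. a fraction at least $c_1(\mu)\sqrt d$ of the nodes therefore has $\sqrt d\le(Sx)_i\le2\sqrt d$.

By the law of large numbers, $\|S\mathbf 1\|^2\le2+\mu^2$ w.h.p. Discarding a fraction $O(d)+o(1)$ of all nodes, we may thus also assume that $|(S\mathbf 1)_i|\le d^{-1/2}$ and $(P\mathbf 1)_i\ge1/2$.

Let $x'$ be the perturbed state. Given $w$ and $x$, the input $(Sx')_i$ is a sum of independent terms bounded by $K^{-1/2}$. At the remaining nodes its mean and variance satisfy

$$(1-2d)(Sx)_i+d(S\mathbf 1)_i\le3\sqrt d,\qquad d(1-d)(P\mathbf 1)_i\ge d/4 .$$

It is therefore below $-\sqrt d$ with probability at least $\Phi(-8)-o(1)$. The threshold and the controller's changes can prevent only $o(n)$ of these nodes from switching. Hence $d\lambda_d\ge c(\mu)\sqrt d$ w.h.p. ∎

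## IV. Discussion

The robustness observed in Ref. [1] extends well beyond random topologies and random initial states. Under the hypotheses of Theorem 2(b), every nearly regular wiring has the same long-term activity, and knowledge of all the signs does not help a weak controller to change it. On mixing graphs this robustness ends at $\sqrt K$ changes per node. At that cost blind pruning already moves the activity. Under the hypotheses of Theorem 3, targeted pruning sets both its distribution and the sensitivity.

The results have several limits. They are asymptotic, and the proof gives no rate of convergence. The degree bound excludes the hubs of scale-free networks. Independence of the signs excludes networks whose nodes are purely excitatory or purely inhibitory, where clustering can produce a further critical point [14]. The lower bound on sensitivity concerns perturbations of a fixed small fraction of the nodes, and we prove no such bound for single flips. Finally, the sensitivity in Theorem 3 is that of the constructed cycle, and it is carried by $O(n/K)$ nodes. It remains open whether a local adaptive rule can find such a network at comparable cost.

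## Appendix A: Persistence of activity

We prove Theorem 2(c). We claim that for every sufficiently small $a_1>0$ there is $\zeta>0$ with the following property. W.h.p., every state with $\langle x\rangle\ge a_1$ has at least $2a_1n$ nodes with $(Zx)_i>\zeta$.

Since $\mu\ge0$, $\theta=0$ and the controller is weak, all but $o(n)$ of these nodes are active in the next step. Hence w.h.p. $A(0)\ge a_1$ implies $A(t)\ge a_1$ for all $t$. Mixing then gives liveness with $a_0=a_1/2$.

To prove the claim, let $\varepsilon_i=\pm1$ be the sign of $(Z\mathbf 1)_i$, taken as $+1$ at zero. Then $\langle\varepsilon\rangle\approx0$. Fix $x$ with $\langle x\rangle=A\ge a_1$. By mixing, at all but $o(n)$ nodes the pair $((Zx)_i,(Z\mathbf 1)_i)$ is asymptotically Gaussian, with variances $A$ and $1$ and correlation $\sqrt A$. For this Gaussian pair and any $\omega>0$,

$$m(A):=\mathbb E\big[\omega^{\varepsilon_i}\mathbf 1[(Zx)_i\le0]\big]=\omega\,\frac{\arccos\sqrt A}{2\pi}+\frac1\omega\Big(\frac12-\frac{\arccos\sqrt A}{2\pi}\Big).$$

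Choose $\omega=\sqrt3$ in a small neighbourhood of $A=1/2$, so that $m(1/2)=\sqrt3/4<1/2$. Elsewhere choose $\omega=1$, so that $m=1/2$. Let $H_2$ be the binary entropy, which equals $\ln2$ only at $1/2$. There is then an absolute constant $\gamma>0$ such that

$$e^{H_2(A)}(m(A)+3\gamma)\le1-\gamma\quad\text{for all }A\in[0,1].$$

Put $\Omega(x)=\prod_i\omega^{\varepsilon_i}\big(\mathbf 1[(Zx)_i\le\zeta]+\gamma\big)$. The factors are independent and bounded. If $\zeta$ is small enough in terms of $a_1$, all but $o(n)$ of them have mean at most $m(A)+3\gamma$. Therefore

$$\mathbb E\sum_{x:\langle x\rangle\ge a_1}\Omega(x)\le(1-\gamma)^ne^{o(n)} .$$

On the event $\langle\varepsilon\rangle=o(1)$, a state violating the claim has $\Omega(x)\ge\gamma^{2a_1n}e^{-o(n)}$. Markov's inequality excludes such states w.h.p. once $\gamma^{2a_1}>1-\gamma$. ∎

## Appendix B: Pruning algorithm

We prove Theorem 3. The deletions store a cyclic sequence of states, in the spirit of Ref. [15].

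We use the following bound [16]. Suppose that an $n\times n$ matrix has independent centred entries bounded by $s_*$, and that the variances sum to at most $s^2$ in each row and column. Then w.h.p. its operator norm is $O(s+s_*\sqrt{\ln n})$. Applied to $Z$, this shows that w.h.p. $S$ has operator norm at most a constant $B=B(\mu)$.

**The cycle.** Let $R=\lceil4/\epsilon\rceil$ and $\gamma=\epsilon/(4R)$. Independently for each node, place it in one of the disjoint groups $C_1,\dots,C_R$ with probability $\gamma$ each, or in none of them. Define states $\sigma^1,\dots,\sigma^R$, with indices read modulo $R$, as follows.

- A node of $C_r$ is active only in $\sigma^r$.
- Every other node $i$ draws $\alpha_i$ from $p_A$, and is active in $\sigma^r$ when $1\le r\le R\alpha_i$.

W.h.p. the distribution of time-averaged activities is within $1/R+\epsilon/4+o(1)$ of $p_A$. This will give property 1.

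Fix a set $V$ of $\lfloor2\lambda n/K\rfloor$ nodes and a large constant $\kappa\ge1$. Define target inputs $I^r$ by

$$\sqrt K\,I^r_i=\begin{cases}(2\sigma_i^{r+1}-1)\lceil2^r\kappa\sqrt K\rceil,&i\notin V,\\ h+\sigma_i^{r+1},&i\in V.\end{cases}$$

For each $i$ and $r$, delete $\sqrt K\,|I^r-S\sigma^r|_i$ links from $C_r$ to $i$. Choose them uniformly among the inhibitory links if the input must rise, and among the excitatory links otherwise.

Since $K\gg\ln n$, w.h.p. every node has $(\gamma/2+o(1))K$ in-links of each sign from each group, and needs only $o(K)$ deletions. So the deletions are possible, and their total number is $O(n\sqrt K)$.

Let $S'$ be the pruned version of $S$. Links from $C_r$ carry input only in phase $r$, so $S'\sigma^r=I^r$ exactly. The states $\sigma^r$ therefore form a limit cycle.

**Sensitivity.** No single flip switches a node outside $V$. A node of $V$ with input $h$ is switched by each inactive excitatory input and each active inhibitory input. Their number equals its excitatory in-degree minus $h$, which is $(1/2+o(1))K$. For input $h+1$, the corresponding number is the inhibitory in-degree plus $h+1$. The sensitivity is thus $|V|(1/2+o(1))K/n=\lambda+o(1)$.

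**Attraction.** Let $A_r(x)$ be the active fraction of $C_r$ in state $x$. We claim that w.h.p., uniformly in $x$,

$$\Big|S'x-Sx-\sum_rA_r(x)(I^r-S\sigma^r)\Big|_1\to0.\tag{9}$$

Put $u=x\mathbf 1_{C_r}$. Node $i$ has $\frac K2(Pu\pm K^{-1/2}Su)_i$ links of sign $\pm$ from active nodes of $C_r$. By mixing and the norm bound, the active fraction among its links of either sign from $C_r$ differs from $A_r(x)$ by $o(1)$ in $\|\cdot\|$. The Cauchy–Schwarz inequality now gives (9) for the mean of $S'x$ over the random deletions.

There are $O(n\sqrt K)$ deletions, each contributing at most $K^{-1/2}$ to an input. Fix $x$ and $v\in\{\pm1\}^n$. By Hoeffding's inequality for sampling without replacement [13], $\langle vS'x\rangle$ exceeds its mean by $\eta$ with probability at most $e^{-c\eta^2n\sqrt K}$. A union bound over the $4^n$ pairs proves (9).

Suppose that $|x-\sigma^r|_1=d$. By (9), $S'x-I^r$ is the sum of three terms:

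- $S(x-\sigma^r)$, whose norm $\|\cdot\|$ is at most $B\sqrt d$;
- $\sum_j(A_j(x)-A_j(\sigma^r))(I^j-S\sigma^j)$, whose norm is at most $C_1\kappa d$, with $C_1\ge1$ independent of $\kappa$;
- an error that is $o(1)$ in $|\cdot|_1$.

Outside $V$ we have $|I^r_i|\ge2\kappa$. A node there can take the wrong next state only if one of the three terms exceeds $\kappa/2$ in modulus. The fraction of wrong nodes is therefore at most

$$4B^2d/\kappa^2+4C_1^2d^2+o(1)\le d/2+o(1),\tag{10}$$

provided that $\kappa\ge4B$ and $d\le d_0=1/(16C_1^2)$. This completes property 2.

For the random initial state, $A_r(x)=\alpha+o(1)$ w.h.p. for every $r$. By (9), its input is $\alpha\sum_rI^r$ plus a vector of size at most $(R+1)B+o(1)$ in $|\cdot|_1$. Outside $V$, the sum $\sum_rI^r$ has the sign of $I^R$ and modulus at least $2\kappa-o(1)$. Hence

$$|\sigma(1)-\sigma^1|_1\le\frac{(R+1)B}{\alpha\kappa}+o(1),$$

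which is less than $d_0$ when $\kappa$ is large. Iterating (10) proves property 3. ∎
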